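# A Square-Root Law for the Spectrum of Lewis-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the Laplacian spectrum can be lost when a connected $n$-vertex graph is reweighted by the $\ell_\infty$-Lewis weights of its edges.

Our first result compares Lewis weights with any other weighting $g$ of total weight $n-1$. For every $k$, the product of the $k$ smallest positive eigenvalues under Lewis weights is at least $\prod_{i\le k}\frac{i}{n-1}\sqrt{\lambda_i(g)}$. This is tight up to a constant factor per eigenvalue, both on trees and on bounded-degree graphs with $g$ uniform. In particular, Lewis reweighting can reduce the spectral gap of a bounded-degree expander to $O(1/n)$.

We then determine, up to absolute constants, the worst-case approximation ratio of Lewis weights for every unitarily invariant norm of the Laplacian pseudoinverse and for each of Kiefer's criteria $\Phi_p$. It is the square root of the ratio between the values of the path and of the normalized clique. For fixed $p$ this gives a threshold: the ratio is $\Theta(1)$ for $p<1/2$, $\Theta(\log n)$ for $p=1/2$, and $\Theta(n^{1-1/(2p)})$ for $p>1/2$.

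The upper bounds follow from a bound on all minors of the matrix of voltages, and they extend to totally unimodular experiment matrices.

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges, and put $r=n-1$. A *weighting* is a vector $g\in\mathbb R^E_{\ge0}$ with connected support and $\sum_e g_e\le r$. Its Laplacian $L_g$ has positive eigenvalues
$$\lambda_1(g)\le\dots\le\lambda_r(g).$$
We omit the zero eigenvalue, so $\lambda_1$ is the spectral gap. Write $R_g(e)$ for the effective resistance between the endpoints of $e$. The $\ell_\infty$-*Lewis weights* of $G$ [Lew78, CP15] are the unique weighting $w$ with
$$R_w(e)\le1\quad\text{for all }e\in E,\qquad R_w(e)=1\quad\text{whenever }w_e>0. \tag{1.1}$$
Equivalently, $w$ maximizes $\prod_i\lambda_i(g)$, so it is the D-optimal design on $G$ [KW60]. It can be approximated by solving a few Laplacian systems [CCLY19].

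Suliman and Weinstein [SuW23] proposed Lewis weights as a cheap, general-purpose way to improve the spectrum of a network. Their main test case was the Kirchhoff index $n\sum_i1/\lambda_i$, whose minimization was studied by Ghosh, Boyd and Saberi [GBS08]. They conjectured an $O(\log n)$ approximation ratio for it, and observed that general experiment matrices admit no such guarantee. They also reported that Lewis weights improve mixing times in simulations.

A weighting meant for general use should be judged against all spectral objectives together. This leads to our question.

> *How far can the eigenvalues of a Lewis-weighted graph fall below those of another weighting, and which spectral objectives survive the loss?*

**Spectral criteria.** Let $\mu(g)=(1/\lambda_1(g),\dots,1/\lambda_r(g))$. Kiefer's criteria [Kie74], all to be minimized, are the power means
$$\Phi_p(g)=\Big(\frac1r\sum_i\mu_i(g)^p\Big)^{1/p},\qquad 0\le p\le\infty,$$
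with the limiting definitions at the endpoints. Lewis weights are optimal at $p=0$. The case $p=1$ is the Kirchhoff index up to scaling, and $p=\infty$ is the inverse spectral gap.

Rosa and Harman [RH25] develop this family for network design. Harman [Har04] studies the minimal efficiency of a design over orthogonally invariant criteria. Assumpção, Coutinho and Godsil [ACG26] characterize the graphs on which uniform weights optimize all partial sums of eigenvalues.

The best eigenvalue comparison we know of from earlier methods does not use the graph structure. By (1.1), $\operatorname{Tr}(L_w^+L_g)=\sum_eg_eR_w(e)\le r$. Counting eigenvalues from the trace, as Spielman and Woo do [SpW09], gives
$$\lambda_{k+j-1}(w)\ \ge\ \frac jr\,\lambda_k(g). \tag{1.2}$$
For general matrices the resulting approximation ratio $r$ is best possible for every $p>0$ (see §8).

### 1.1 Main Results

Our first result shows that on graphs the eigenvalue on the right of (1.2) can be replaced by its square root. This is a large gain for small eigenvalues.

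**Theorem 1.1 (Square-root law).** *Let $w$ be the Lewis weights of $G$ and let $g$ be any weighting.*

1. *For every $k\le r$,*
$$\prod_{i=1}^k\lambda_i(w)\ \ge\ \prod_{i=1}^k\frac ir\sqrt{\lambda_i(g)}.$$
2. *For all $k,j\ge1$ with $k+j-1\le r$,*
$$\lambda_{k+j-1}(w)\ \ge\ \frac{j}{3r}\sqrt{\lambda_k(g)}.$$

The law is tight at all scales, even when the competitor leaves the graph unweighted.

**Theorem 1.2 (Tight examples).** *There are absolute constants $C,\Delta$ such that, for all integers $2\le d\le n/C$, the bounds*
$$\lambda_i(w)\le C\,\frac{i^2}{nd}\quad(i<d),\qquad \lambda_i(g)\ge\frac1C\min\Big\{1,\frac{i^2}{d^2}\Big\}\quad(i\le r)$$
*hold on each of the following:*

1. *some $n$-vertex tree, for a suitable weighting $g$;*
2. *some $n$-vertex graph of maximum degree at most $\Delta$, for the uniform weighting $g_e=r/m$.*

In these examples $\lambda_i(w)=O\big(\frac in\sqrt{\lambda_i(g)}\big)$ for all $i<d$. For $d=2$, the second example is an expander whose Lewis-weighted random walk has spectral gap $O(1/n)$.

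**Approximation ratios.** Definition 3.3 introduces a class of *spectral criteria* $\Phi$, which are normalized functions of $\mu(g)$. The class contains every $\Phi_p$ and, after scaling, every unitarily invariant norm of $L_g^+$. Put
$$\Phi^*(G)=\inf_g\Phi(g),\qquad \alpha_\Phi(G)=\frac{\Phi(w)}{\Phi^*(G)},\qquad \Lambda_\Phi=\Phi\Big(\frac{r^2}{1^2},\frac{r^2}{2^2},\dots,\frac{r^2}{r^2}\Big).$$
Within a factor $\pi^2$, $\Lambda_\Phi$ is the value of $\Phi$ on the unweighted path. The clique with uniform weights has value $1/2$.

**Theorem 1.3.** *Let $\Phi$ be a spectral criterion.*

1. *Every connected $n$-vertex graph satisfies $\Phi(w)\le\sqrt{\Lambda_\Phi\,\Phi^*(G)}$ and $\alpha_\Phi(G)\le\sqrt{2\Lambda_\Phi}$.*
2. *Suppose also that $\Phi(x+y)\le\kappa(\Phi(x)+\Phi(y))$ for all $x,y$. Then some $n$-vertex tree has $\alpha_\Phi\ge c\,\kappa^{-5/2}\sqrt{\Lambda_\Phi}$, where $c>0$ is absolute. On some $n$-vertex graph of maximum degree at most $\Delta$, Lewis weights are worse than uniform weights by at least this factor.*

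Norms have $\kappa=1$, so their worst-case ratio is $\Theta(\sqrt{\Lambda_\Phi})$. On a tree, the leverage scores and the $\ell_q$-Lewis weights for every $q$ are all equal to $1$. Hence no other choice of $q$ avoids the lower bound.

**Corollary 1.4 (Threshold at $p=1/2$).** *For all $n\ge2$ and $0<p<\infty$, the maximum of $\alpha_{\Phi_p}(G)$ over connected $n$-vertex graphs is within an absolute constant factor of $\big(\frac1r\sum_{i\le r}(r/i)^{2p}\big)^{1/(2p)}$. For fixed $p$ it is*
$$\Theta(1)\ \text{ if }p<\tfrac12,\qquad\Theta(\log n)\ \text{ if }p=\tfrac12,\qquad\Theta\big(n^{1-1/(2p)}\big)\ \text{ if }\tfrac12<p\le\infty.$$

The critical criterion has a geometric meaning: $\sqrt{\Phi_{1/2}(g)}$ is the arithmetic mean of the semiaxes of the confidence ellipsoid $\{x\perp\mathbf 1:x^TL_gx\le1\}$. So a logarithmic guarantee of the kind conjectured in [SuW23] holds for this mean and for no larger $p$. The case $p=1$ contradicts Conjecture 1.5 of that paper, and also its Theorem 1.3 on trees (see Remark 6.2).

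**Beyond graphs.** Our last result identifies a structural reason why Laplacians behave better than general matrices.

**Theorem 1.5.** *Let $A$ be a totally unimodular $m\times r$ matrix of rank $r$. Theorem 1.1 holds for the eigenvalues of $A^T\operatorname{diag}(g)A$, and the Lewis weights of $A$ are a $\sqrt{3\Lambda_\Phi}$-approximation for every spectral criterion $\Phi$.*

## 2 Technical Overview

**Where the square root comes from.** Join two large stars by a path with $d$ edges. Lewis weights give every edge weight $1$, so $\lambda_1(w)\approx1/(nd)$. A competitor can move half of the budget onto the path, which gives $\lambda_1(g)\approx1/d^2$. A longer bottleneck therefore hurts the competitor quadratically, while it hurts Lewis weights only linearly.

**Comparing $L_g$ with $L_w^2$.** To prove this in general, we factor
$$L_w^+=(L_g^+)^{1/2}\cdot L_g^{1/2}L_w^+$$
and bound the singular values of the second factor. That factor is governed by the *voltage matrix*, whose row $e$ lists the potentials created by a unit current between the endpoints of $e$.

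The maximum principle and (1.1) bound the entries of this matrix by $1$. That only bounds the $i$th singular value by $r/\sqrt i$, which is too weak to reveal any threshold. On a path, the voltage matrix is the triangular all-ones matrix, and the true decay is $r/i$.

We show that on every graph all *minors* of the voltage matrix are bounded by $1$. This forces the same decay as on the path. The identity behind the minor bound is a form of the all-minors matrix-tree theorem [Cha82]. Passing from minors to singular values by Cauchy–Binet is an idea from discrepancy theory [Mat13, MNT20].

**Edges that Lewis weights ignore.** By (1.1), an edge whose endpoints are at resistance less than $1$ gets weight zero. A constant number of short paths between two expanders can make all cross resistances between their high-degree vertices less than $1$. A matching between those vertices then gets no weight, although it is what makes the whole graph an expander.

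**Organization of this paper.** §3 collects background. We prove Theorem 1.1 in §4, Theorem 1.2 in §5, and Theorem 1.3 and Corollary 1.4 in §6. §7 treats approximate Lewis weights. §8 proves Theorem 1.5 and contrasts it with general matrices.

## 3 Preliminaries

### 3.1 Notation

The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$. We write $X_S$ for the rows of $X$ indexed by $S$, $X_{S,T}$ for a submatrix, and $g^S=\prod_{e\in S}g_e$. We use $k!\ge(k/3)^k$ throughout. A matrix is *totally unimodular* if all its minors lie in $\{0,\pm1\}$.

**Fact 3.1** ([HJ91, §3.3]). *For matrices $X,Y$,*
$$\prod_{i\le k}s_i(XY)\le\prod_{i\le k}s_i(X)s_i(Y),\qquad s_{k+j-1}(XY)\le s_k(X)s_j(Y).$$

The path on $d$ vertices has Laplacian eigenvalues $\nu_i=4\sin^2(\pi i/2d)$ for $0\le i<d$. They satisfy
$$4i^2/d^2\le\nu_i\le\pi^2i^2/d^2. \tag{3.1}$$

### 3.2 Lewis Weights and Effective Resistances

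Let $A\in\mathbb R^{m\times r}$ have rank $r$ and rows $a_e^T$. A weighting of $A$ is a vector $g\ge0$ with $\sum_eg_e\le r$ such that $M_g=A^T\operatorname{diag}(g)A$ is invertible. Put $R_g(e)=a_e^TM_g^{-1}a_e$. Lewis weights of $A$ are a weighting that maximizes $\det M_g$.

**Fact 3.2** ([KW60]). *A weighting $w$ maximizes $\det M_g$ if and only if it satisfies (1.1).*

For a graph, let $B$ be the $n\times m$ signed incidence matrix, so that $L_g=B\operatorname{diag}(g)B^T$. Fix a vertex $o$, and let $J$ be the $n\times r$ matrix that extends a function on $V\setminus\{o\}$ by zero. Then $A=B^TJ$ is totally unimodular, and $R_g(e)$ is the usual effective resistance. By the matrix-tree theorem, $\det M_g=\sum_Tg^T$, summed over the spanning trees $T$.

We need three consequences for graphs.

- The maximizer $w$ is unique, because $\log\det$ is strictly concave and $g\mapsto M_g$ is injective.
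- We have $w_e=w_eR_w(e)\le1$. On a tree, $w=\mathbf 1$.
- Every vertex $u$ has weighted degree $\deg_w(u)\ge1$, because $1\ge R_w(e)\ge1/\deg_w(u)$ for any edge $e$ at $u$.

We also use Rayleigh monotonicity and the triangle inequality for effective resistance.

### 3.3 Spectral Criteria

**Definition 3.3.** A *spectral criterion* is a function $\Phi:\mathbb R^r_{>0}\to\mathbb R_{>0}$ such that:

- $\Phi$ is symmetric, nondecreasing and homogeneous of degree one, with $\Phi(\mathbf 1)=1$;
- the function $t\mapsto\log\Phi(\exp t_1,\dots,\exp t_r)$ is convex.

We abbreviate $\Phi(\mu(g))$ to $\Phi(g)$.

Every $\Phi_p$ is a spectral criterion. So is every normalized symmetric norm: if $\Phi(x)=\Phi(y)=1$ and $0\le\beta\le1$, then
$$\Phi(x^\beta y^{1-\beta})\le\Phi(\beta x+(1-\beta)y)\le1.$$
These norms correspond to the unitarily invariant norms of $L_g^+$. A further example is the geometric mean $D_k$ of the $k$ largest coordinates. The class does not contain every criterion used in design theory. For example, it omits the reciprocal of a sum of several eigenvalues.

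**Fact 3.4.** *Let $\Phi$ be a spectral criterion.*

1. *If $x,y$ are positive nonincreasing sequences and $\prod_{i\le k}x_i\le\prod_{i\le k}y_i$ for all $k$, then $\Phi(x)\le\Phi(y)$.*
2. *$\Phi(x)\ge(\prod_ix_i)^{1/r}$.*

The first part is the monotonicity of symmetric, convex, nondecreasing functions under weak majorization [MOA11, Ch. 3], applied to logarithms. The second follows from convexity by averaging $\log x$ over its cyclic shifts.

## 4 The Square-Root Law (Proof of Theorem 1.1)

In §4.1 and §4.2, $A$ is a totally unimodular $m\times r$ matrix of rank $r$, and $w\ge0$ is any vector for which $M=M_w$ is invertible. Some entries of $w$ may vanish. We call $U=AM^{-1}$ the *voltage matrix*.

### 4.1 Minors of the Voltage Matrix

**Lemma 4.1.** *For all $S\subseteq[m]$ and $X\subseteq[r]$ with $|S|=|X|=k$,*
$$|\det U_{S,X}|\ \le\ \det\big(A_SM^{-1}A_S^T\big)\ \le\ \prod_{e\in S}R_w(e).$$

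*Proof.* For any $k\times r$ matrices $Y,Z$ and any scalar $t$,
$$M+tY^TZ=\begin{pmatrix}A\\Y\end{pmatrix}^T\begin{pmatrix}\operatorname{diag}(w)&0\\0&tI_k\end{pmatrix}\begin{pmatrix}A\\Z\end{pmatrix}.$$
The determinant of the left side is $\det M\cdot\det(I_k+tZM^{-1}Y^T)$. Expand the determinant of the right side by Cauchy–Binet. Comparing coefficients of $t^k$ gives
$$\det M\cdot\det(YM^{-1}Z^T)=\sum_{F\subseteq[m],\ |F|=r-k}w^F\det\begin{pmatrix}A_F\\Y\end{pmatrix}\det\begin{pmatrix}A_F\\Z\end{pmatrix}. \tag{4.1}$$

Take $Y=A_S$ and $Z=(I_r)_X$, so that $YM^{-1}Z^T=U_{S,X}$. In each summand, both determinants are either zero or, up to sign, minors of $A$. Hence both lie in $\{0,\pm1\}$, and the absolute value of their product is at most the square of the first. Therefore
$$\det M\cdot|\det U_{S,X}|\ \le\ \sum_Fw^F\det\begin{pmatrix}A_F\\A_S\end{pmatrix}^2=\det M\cdot\det\big(A_SM^{-1}A_S^T\big),$$
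where the equality is (4.1) with $Y=Z=A_S$. The second inequality of the lemma is Hadamard's inequality for positive semidefinite matrices. ∎

**Remark 4.2.** For a network, take $G$ complete and give the missing edges weight zero. Let $h_{uv}(x)$ be the probability that the random walk from $x$ reaches $u$ before $v$. Then $U_{uv,x}=R_w(uv)\,(h_{uv}(x)-h_{uv}(o))$. So in every finite connected network, all minors of the matrix $\big(h_{uv}(x)-h_{uv}(o)\big)_{uv,\,x}$ have absolute value at most $1$.

### 4.2 From Minors to Singular Values

**Lemma 4.3.** *Let $g\ge0$, $N=\operatorname{diag}(g)^{1/2}U$ and $\Gamma=\sum_eg_eR_w(e)^2$. For every $k\le r$,*
$$\prod_{i\le k}s_i(N)\ \le\ \frac{(r\Gamma)^{k/2}}{k!}.$$

*Proof.* The product $\prod_{i\le k}s_i(N)^2$ is one term of the $k$th elementary symmetric polynomial in the eigenvalues of $N^TN$. By Cauchy–Binet, that polynomial is the sum of the squares of all $k\times k$ minors of $N$. Lemma 4.1 now gives
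$$\prod_{i\le k}s_i(N)^2\ \le\sum_{|S|=|X|=k}g^S(\det U_{S,X})^2\ \le\ \binom rk\sum_{|S|=k}\prod_{e\in S}g_eR_w(e)^2\ \le\ \frac{r^k}{k!}\cdot\frac{\Gamma^k}{k!}.\qquad∎$$

### 4.3 From Singular Values to Eigenvalues

Theorem 1.1 is the case $\rho=1$ of the following statement.

**Theorem 4.4.** *Let $w,g$ be weightings of $G$, and suppose that $R_w(e)\le\rho$ for every edge $e$. Then, for $k,j\ge 1$ with $k+j-1\le r$,*
$$\prod_{i\le k}\mu_i(w)\le\prod_{i\le k}\frac{\rho r}{i}\sqrt{\mu_i(g)},\qquad\mu_{k+j-1}(w)\le\frac{3\rho r}{j}\sqrt{\mu_k(g)}.$$

*Proof.* Let $A=B^TJ$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We first show that
$$B^TL_w^+=UJ^T\Pi. \tag{4.2}$$
Given $z\in\mathbb R^n$, put $f=JM^{-1}J^T\Pi z$. Since $M=J^TL_wJ$, the equation $L_wf=\Pi z$ holds at every vertex other than $o$. Both sides sum to zero, so it also holds at $o$. Thus $f-L_w^+z$ is constant, and applying $B^T$ gives (4.2).

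Put $Q=L_g^{1/2}L_w^+$. It has the same singular values as $\operatorname{diag}(g)^{1/2}B^TL_w^+=NJ^T\Pi$. Since $\|J^T\Pi\|\le1$, we get $s_i(Q)\le s_i(N)$. Also $\Gamma\le\rho^2r$. By Lemma 4.3,
$$\prod_{i\le k}s_i(Q)\le\frac{(\rho r)^k}{k!},\qquad s_j(Q)\le\Big(\prod_{i\le j}s_i(Q)\Big)^{1/j}\le\frac{3\rho r}{j}.$$
Finally, $L_w^+=(L_g^+)^{1/2}Q$, and the nonzero singular values of $(L_g^+)^{1/2}$ are $\sqrt{\mu_i(g)}$. Both claims follow from Fact 3.1. ∎

## 5 Tight Examples (Proof of Theorem 1.2)

### 5.1 Chains of Clusters

Both examples have a partition $V=V_1\cup\dots\cup V_d$ in which every cluster has size $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. In particular, $n/(2d)\le|V_j|\le2n/d$.

**Lemma 5.1.** *Fix such a partition and weightings $w,g$.*

1. *Suppose that every edge with $w_e>0$ lies inside a cluster or joins consecutive clusters, and that the $w$-weight between consecutive clusters is at most $t$. Then $\lambda_i(w)\le2\pi^2t\,i^2/(nd)$ for $i<d$.*
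2. *Suppose there is a linear map $f\mapsto y$ from $\mathbb R^V$ to $\mathbb R^d$ such that, for all $f$,*
$$\sum_j\sum_{x\in V_j}(f(x)-y_j)^2\le Kf^TL_gf,\qquad\frac nd\sum_{j<d}(y_j-y_{j+1})^2\le Kf^TL_gf.$$
*Then $\mu_i(g)\le K(2+d^2/i^2)$ for all $i\le r$.*

*Proof.* For (1), let $y$ range over the span of the first $i+1$ eigenvectors of the $d$-vertex path, and let $f$ equal $y_j$ on $V_j$. Then $f^TL_wf\le t\nu_i\|y\|^2$ and $\|f\|^2\ge\frac n{2d}\|y\|^2$. Apply Courant–Fischer and (3.1).

For (2), consider the functions $f$ whose image $y$ is orthogonal to the first $\min\{i,d\}$ eigenvectors of the path. They form a subspace of codimension at most $i$. On this subspace, (3.1) gives
$$\|y\|^2\le\frac{d^2}{4i^2}\sum_{j<d}(y_j-y_{j+1})^2,$$
which also holds for $i\ge d$ because then $y=0$. Hence
$$\|f\|^2\le2\sum_j\sum_{x\in V_j}(f(x)-y_j)^2+\frac{4n}d\|y\|^2\le K\Big(2+\frac{d^2}{i^2}\Big)f^TL_gf.$$
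Courant–Fischer gives the claim. ∎

It remains to verify both hypotheses with absolute constants $t$ and $K$.

### 5.2 Trees

Make each $V_j$ a star with center $o_j$, and join the centers by the path $o_1o_2\cdots o_d$. Here $w=\mathbf 1$, so the first hypothesis holds with $t=1$.

Let $g$ equal $1/2$ on the star edges and $n/(2d)$ on the path edges. Its total weight is $n-d/2-n/(2d)\le r$. With $y_j=f(o_j)$, the second hypothesis holds with $K=2$. This proves Theorem 1.2(1).

### 5.3 Bounded-Degree Graphs

We use the standard fact that there are absolute constants $D$ and $\gamma>0$ such that, for every $h\ge2$, some $h$-vertex graph $H$ has maximum degree at most $D$ and Laplacian spectral gap at least $\gamma$. (Take a family from [HLW06], and reach the missing sizes by attaching boundedly many leaves to each vertex.)

Fix an integer $t>4(4/\gamma+1)$ and put $b=1+tD+t$. Assume $d\le n/(2b)$ and let $h=\lfloor n/(bd)\rfloor$. Then $h\ge2$ and $n/d\le2bh$. A *cable* between two vertices consists of $t$ paths of length two, each with its own new midpoint.

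Fix a vertex $v$ of $H$, and build $G$ as follows.

1. For each $j\le d$, put into $V_j$ a copy $x_j$ of each vertex $x$ of $H$. Call these vertices *hubs*.
2. For each $j$ and each edge $xx'$ of $H$, join $x_j$ to $x'_j$ by a cable with midpoints in $V_j$.
3. For $j<d$, join $v_j$ to $v_{j+1}$ by a cable with midpoints in $V_j$.
4. For $j<d$ and each $x$, add the *shortcut* edge $x_jx_{j+1}$.
5. Bring each cluster to its prescribed size by attaching leaves to its hubs, as evenly as possible.

Before the last step each cluster has at most $bh\le\lfloor n/d\rfloor$ vertices. That step adds at most $4b$ leaves per hub. So $G$ is a simple graph with $n$ vertices and maximum degree at most $\Delta=tD+2t+2+4b$.

**Claim 5.2.** *Every shortcut has Lewis weight zero.*

*Proof.* Let $e,e'$ be the two edges at a midpoint $z$. A spanning tree contains either both of them, or exactly one of them together with a spanning tree of $G-z$. So $\sum_Tg^T$ is symmetric under exchanging $g_e$ and $g_{e'}$. By uniqueness, $w_e=w_{e'}$. Since $\deg_w(z)\ge1$, both weights are at least $1/2$. Hence each cable on its own has resistance at most $4/t$.

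In $H$ with unit weights, any two vertices are at resistance at most $2/\gamma$. Apply Rayleigh monotonicity and the triangle inequality along $x_j,v_j,v_{j+1},x_{j+1}$:
$$R_w(x_jx_{j+1})\le\frac4t\Big(\frac2\gamma+1+\frac2\gamma\Big)<1.$$
By (1.1), the shortcut has weight zero. ∎

Apart from shortcuts, only $t$ edges join $V_j$ to $V_{j+1}$, and each has Lewis weight at most $1$. This verifies the first hypothesis of Lemma 5.1.

For the second, let $g$ be uniform and put $\mathcal E(f)=\sum_{uu'\in E}(f(u)-f(u'))^2$. Since $r/m\ge1/\Delta$, we have $\mathcal E(f)\le\Delta f^TL_gf$. Let $y_j$ be the mean of $f$ over the hubs of $V_j$. Using the spectral gap of $H$ and one path from each cable,
$$\sum_j\sum_{x\in V(H)}(f(x_j)-y_j)^2\le\frac1\gamma\sum_j\sum_{xx'\in E(H)}(f(x_j)-f(x'_j))^2\le\frac2\gamma\,\mathcal E(f).$$
Every other vertex of $V_j$ is adjacent to a hub of $V_j$, and each hub has at most $\Delta$ neighbors. So these vertices contribute at most $(2+4\Delta/\gamma)\,\mathcal E(f)$ to $\sum_j\sum_{u\in V_j}(f(u)-y_j)^2$. Finally, Cauchy–Schwarz over the shortcuts gives
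$$\frac nd\sum_{j<d}(y_j-y_{j+1})^2\le2b\sum_{j<d}\sum_{x\in V(H)}(f(x_j)-f(x_{j+1}))^2\le2b\,\mathcal E(f).$$
The second hypothesis therefore holds with an absolute constant $K$. This proves Theorem 1.2(2). ∎

**Remark 5.3 (Random walks).** Take $d=2$. The simple random walk on $G$ has spectral gap at least $\lambda_1(g)/\Delta=\Omega(1)$. All Lewis-weighted degrees are at least $1$, so the walk with conductances $w$ has spectral gap at most $\lambda_1(w)=O(1/n)$.

## 6 Approximating Spectral Criteria (Proof of Theorem 1.3)

Write $\theta_i=r^2/i^2$ and $\Lambda=\Lambda_\Phi=\Phi(\theta)$. By monotonicity, $1\le\Lambda\le r^2$. By (3.1), the unweighted $n$-vertex path has $\theta_i/\pi^2\le\mu_i\le\theta_i$, as stated in the introduction.

### 6.1 The Upper Bound

Let $g$ be any weighting. The sequence $\sqrt{\theta_i\mu_i(g)}$ is nonincreasing. By Theorem 1.1(1), its partial products dominate those of $\mu(w)$. Fact 3.4(1) and the convexity in Definition 3.3 give
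$$\Phi(w)\le\Phi\big(\sqrt{\theta\,\mu(g)}\big)\le\sqrt{\Lambda\,\Phi(g)}. \tag{6.1}$$

Since $\operatorname{Tr}L_g\le2r$, the geometric mean of the $\lambda_i(g)$ is at most $2$. By Fact 3.4(2), $\Phi(g)\ge1/2$. Hence
$$\alpha_\Phi(G)\le\sqrt{\Lambda/\Phi^*(G)}\le\sqrt{2\Lambda}.$$

### 6.2 The Lower Bound

Taking $x=y$ in the hypothesis shows that $\kappa\ge1$. Put $d=\lceil r\sqrt{2\kappa/\Lambda}\,\rceil$. Since $\Lambda\le r^2$,
$$d\ge2,\qquad\frac{2\kappa}\Lambda\le\frac{d^2}{r^2}\le\frac{8\kappa}\Lambda.$$

If $d>n/C$, then $\sqrt\Lambda\le2C\sqrt{2\kappa}$. For small enough $c$ the claimed ratio is then at most $1$. The path, on which $w$ is uniform, satisfies both assertions.

Otherwise take either example from Theorem 1.2. Treating $i<d$ and $i\ge d$ separately, we have the coordinatewise bounds
$$\theta\le\frac{Cr}d\,\mu(w)+\frac{r^2}{d^2}\mathbf 1,\qquad\mu(g)\le C\Big(\mathbf 1+\frac{d^2}{r^2}\,\theta\Big).$$
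Applying $\Phi$ to the first bound gives
$$\Lambda\le\kappa C\sqrt{\frac{\Lambda}{2\kappa}}\;\Phi(w)+\frac\Lambda2,\qquad\text{so}\qquad\Phi(w)\ge\frac{\sqrt\Lambda}{C\sqrt{2\kappa}}.$$
Applying $\Phi$ to the second gives $\Phi(g)\le C\kappa(1+8\kappa)\le9C\kappa^2$. Thus $\Phi(w)/\Phi(g)\ge c\,\kappa^{-5/2}\sqrt\Lambda$. ∎

### 6.3 Kiefer's Criteria

*Proof of Corollary 1.4.* For $0<p<\infty$,
$$\sqrt{\Lambda_{\Phi_p}}=\Big(\frac1r\sum_{i\le r}(r/i)^{2p}\Big)^{1/(2p)},$$
and $\sqrt{\Lambda_{\Phi_\infty}}=r$.

For $p\ge1/4$, the criterion $\Phi_p$ has $\kappa=\max\{1,2^{1/p-1}\}\le8$. Theorem 1.3 then gives matching bounds with absolute constants. For $p\le1/4$ we have $\Lambda_{\Phi_p}\le\Lambda_{\Phi_{1/4}}\le16$, so the trivial bound $\alpha\ge1$ matches the upper bound.

It remains to evaluate $\sqrt{\Lambda_{\Phi_p}}$.

- For $0<p<1/2$, comparison with $\int_0^1x^{-2p}dx$ shows that it is at most $(1-2p)^{-1/(2p)}$.
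- For $p=1/2$, it equals $\sum_{i\le r}1/i$.
- For $p>1/2$, it equals $r^{1-1/(2p)}\big(\sum_{i\le r}i^{-2p}\big)^{1/(2p)}$, and the sum is bounded. ∎

**Remark 6.1 (Partial determinants).** The worst-case ratio for $D_k$ is $\Theta(n/k)$. The upper bound follows from $\sqrt{\Lambda_{D_k}}=r/(k!)^{1/k}\le3r/k$. For the lower bound, take $d=k+1$ in Theorem 1.2. Then $D_k(w)\ge n/(Ck)$ and $D_k(g)\le36C$. If $k+1>n/C$, the lower bound is trivial.

**Remark 6.2 (Relation to [SuW23]).** That paper states a bound of $3.12$ for trees at $p=1$, which is incompatible with Theorem 1.3(2). The discrepancy can be checked with its own formula
$$\alpha(T)=\frac{r\sum_ec_e}{\big(\sum_e\sqrt{c_e}\big)^2},$$
where $c_e$ is the product of the sizes of the two components of $T-e$. Take the tree of §5.2 with $d=\lceil\sqrt n\,\rceil$. Leaf edges have $c_e=r$, and a constant fraction of the path edges have $c_e=\Theta(n^2)$. The numerator is therefore $\Theta(n^{3.5})$ and the denominator is $\Theta(n^3)$.

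The argument in [SuW23] assumes that $\alpha$ cannot decrease when a tree is enlarged, and this is false. The same formula gives $\Theta(\sqrt n)$ for two stars of size $n$ joined by a path of length $\lceil\sqrt n\,\rceil$, but $O(1)$ when the path has length $n$.

## 7 Computing the Weights

The upper bounds do not require exact Lewis weights. If a weighting $w$ has $R_w(e)\le\rho$ on every edge, then Theorem 4.4 and the argument of §6.1 give
$$\Phi(w)\le\rho\sqrt{\Lambda_\Phi\,\Phi^*(G)}$$
for every spectral criterion.

By [CCLY19, Theorem 3.6], a weighting with $\rho=1+\varepsilon$ can be found with probability at least $1-\delta$ by solving $O(\varepsilon^{-2}\log(m/\delta))$ systems of the form $A^T\operatorname{diag}(g)Ax=z$. For graphs these are Laplacian systems. So $O(\log m)$ Laplacian solves produce, with high probability, one weighting that meets all the upper bounds of Theorem 1.3 within a factor of $2$.

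## 8 Totally Unimodular versus General Matrices

In this section $\lambda_i(g)$ denotes the $i$th smallest eigenvalue of $M_g=A^T\operatorname{diag}(g)A$, and $\mu_i(g)=1/\lambda_i(g)$.

*Proof of Theorem 1.5.* Let $w$ be Lewis weights of $A$, and factor $M_w^{-1}=M_g^{-1/2}Q$ with $Q=M_g^{1/2}M_w^{-1}$. The matrix $Q$ has the same singular values as the matrix $N$ of Lemma 4.3. By (1.1), $\Gamma\le r$. As in §4.3, Fact 3.1 yields both parts of Theorem 1.1, and hence (6.1).

By Cauchy–Binet and total unimodularity,
$$\det M_g\le\sum_{|S|=r}g^S\le\frac{r^r}{r!}\le3^r.$$
So $\Phi(g)\ge1/3$ by Fact 3.4(2), and the approximation ratio is at most $\sqrt{3\Lambda_\Phi}$. ∎

Without unimodularity, the threshold disappears.

**Claim 8.1.** *For every $0<p\le\infty$, the supremum over all rank-$r$ matrices $A\in\mathbb R^{m\times r}$ of the $\Phi_p$-approximation ratio of Lewis weights is $r$. Integer diagonal matrices approach this value.*

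*Proof.* By (1.1), $a_ea_e^T\preceq M_w$ for every row. Hence $M_g\preceq rM_w$, and the ratio is at most $r$.

Now let $A=\operatorname{diag}(1,q,\dots,q)$ for a large integer $q$, padded with zero rows if $m>r$. The Lewis weights are $1$ on the nonzero rows, so $\mu(w)=(1,q^{-2},\dots,q^{-2})$. Give the first row weight $g_1=r-(r-1)/q$ and each other nonzero row weight $1/q$. Then $\mu(g)=(1/g_1,1/q,\dots,1/q)$, and $\Phi_p(w)/\Phi_p(g)\to r$ as $q\to\infty$. ∎
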